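# Adam Converges Without Modification: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2022) proved that randomly shuffled Adam converges to a neighborhood of critical points when $\beta_2$ is large and $\beta_1<\sqrt{\beta_2}$, without assuming bounded gradients. Their proof takes about 44 pages, and its 2026 simplification about 18. We give a self-contained proof in five short lemmas. Charging each gradient with all the displacement it will ever cause removes the momentum exactly. One algebraic identity then replaces $\sqrt{v_t}$ by the root mean square of the component gradients, however small either quantity is. The argument uses no probability and never splits coordinates into large and small ones. It also gives an explicit threshold for $\beta_2$ that is independent of $\beta_1$. Finally, we show that when the stability constant $\epsilon$ is positive and strong growth holds, the original bound needs a correction, and we prove the corrected bound.

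## 1 Introduction

Consider the finite-sum problem
$$\min_{x\in\mathbb R^d} f(x)=\sum_{i=0}^{n-1}f_i(x).$$
Adam (Kingma and Ba, 2015) is a standard method for this problem, although it can fail if the problem is chosen after the hyperparameters $(\beta_1,\beta_2)$ (Reddi et al., 2018). Theorem 3.1 of Zhang et al. (2022) treats the opposite order: once the function class is fixed, Adam converges whenever $\beta_2$ is large enough and $\beta_1<\sqrt{\beta_2}$.

The intuition is simple. When $\beta_2$ is large, the denominator of Adam barely changes during an epoch, so the epoch should act like one preconditioned gradient step. The known proofs are long because the gradients are unbounded, the denominator may be close to zero, and the momentum mixes different epochs. This raises a question:

> *Can the intuition be turned directly into a proof?*

We show that it can. Our contributions are as follows.

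- **A short proof.** We prove the theorem under the same assumptions, with the same stationarity measure and rate. The whole proof is in Appendices A and B. Beyond elementary inequalities, it uses only the descent lemma for smooth functions.
- **An explicit threshold.** Our condition on $\beta_2$ involves neither $\beta_1$ nor any constant of the trajectory.
- **A complete treatment of $\epsilon$.** The original proof is written for $\epsilon=0$, with a sketch for $\epsilon>0$. We treat all $\epsilon\ge0$ together. The sketched extension is false under strong growth, and we prove a replacement for that case.

## 2 Preliminaries

### 2.1 Review of Adam

We count iterations by $t=1,2,\dots$. Epoch $k$ starts at $t_k=(k-1)n+1$ and consists of $I_k=\{t_k,\dots,t_k+n-1\}$. In each epoch, $(\tau_t)_{t\in I_k}$ is a permutation of $\{0,\dots,n-1\}$. With all operations taken coordinatewise, Adam is
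$$
\begin{aligned}
g_t&=\nabla f_{\tau_t}(x_t), &
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t,\\
v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad &
x_{t+1}&=x_t-\alpha_t\,m_t/\sigma_t,
\end{aligned}
$$
where $\sigma_t=\sqrt{v_t}+\epsilon$ and $\epsilon\ge0$. We set $1/0:=0$. We write $y_k=x_{t_k}$ for the first iterate of epoch $k$, which is $x_{k,0}$ in Zhang et al. (2022).

**Stepsize.** Fix $\eta>0$ and let $\eta_k=\eta/\sqrt{nk}$. We allow any deterministic stepsizes with
$$\alpha_t>0,\qquad \alpha_t=\eta/\sqrt t+\mathcal O(t^{-3/2}).\tag{1}$$
This includes the original choice $\alpha_t=\eta_k$ for $t\in I_k$. It also includes bias correction, implemented there as a positive stepsize factor that tends to $1$ geometrically.

**Initialization.** We allow any $x_1$, any $v_0\ge0$, and any $m_0$ that vanishes in the coordinates where $v_0$ does. This includes $m_0=v_0=0$ and the original choice $m_0=\nabla f(x_1)$, $v_0=\max_i\nabla f_i(x_1)^2$.

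**Assumption 2.1.** Each $\nabla f_i$ is $L$-Lipschitz, and $f\ge f^*>-\infty$.

**Assumption 2.2.** For constants $D_1>0$ and $D_0\ge0$,
$$\sum_{i=0}^{n-1}\|\nabla f_i(x)\|^2\le D_1\|\nabla f(x)\|^2+D_0\qquad\text{for all }x.$$

Norms are Euclidean. The case $D_0=0$ is called strong growth.

### 2.2 Related Works

**Earlier proofs.** Shi et al. (2021) proved convergence of shuffled RMSProp without bounded gradients. Zhang et al. (2022) reached every $\beta_1<\sqrt{\beta_2}$. They separate coordinates by gradient size and cancel momentum errors across epochs through nested conditional expectations. Their journal version (Zhang et al., 2026) uses concentration estimates for $1/\sqrt{v_t}$ and reports the two page counts quoted above. It also covers sampling with replacement, which we do not consider.

B. Wang et al. (2024) work under the weaker $(L_0,L_1)$-smoothness condition, again separating large and small coordinates. They already obtain a bound for every trajectory and a neighborhood of order $(1-\beta_2)^2\sqrt{D_0}$. We claim no priority for these two features.

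**Ideas we borrow.** The bound on Adam's steps in Lemma A.1 is standard; see Lemma F.2 of Zhang et al. (2022). Absorbing momentum into an auxiliary sequence is also standard (e.g., Liu et al., 2020). R. Wang et al. (2024) compare momentum SGD with plain SGD whose learning rate is a discounted sum of future learning rates. Lemma A.3 applies their construction to Adam's trajectory-dependent stepsizes.

Evaluating the gradient history at a frozen point underlies the Adam vector field of Dereich and Jentzen (2024). Baek et al. (2025) identify the gradient divided by the root mean square of the component gradients as a proxy for incremental Adam in linear classification. Kim et al. (2026) use this proxy under reshuffling.

Our contribution is to join these ideas through identity (7) below, which gives an $\mathcal O(1/k)$ error per epoch without a lower bound on any denominator. Every lemma we need is proved here.

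## 3 Main Results

Define
$$\delta=\beta_2^{-n}-1,\qquad \theta=n\sqrt d\,\delta^2,\qquad \gamma=\Big(1+\big(2n\sqrt d\,D_1\big)^{-1/2}\Big)^{-1/n}.$$
Then $\gamma<1$, and $\beta_2\ge\gamma$ is equivalent to $\theta D_1\le\frac12$. The stationarity measure of Zhang et al. (2022) is
$$M(x)=\min\Big\{\sqrt{2D_1d/D_0}\;\|\nabla f(x)\|^2,\ \|\nabla f(x)\|\Big\},$$
read as $\|\nabla f(x)\|$ when $D_0=0$.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, let $0\le\beta_1<\sqrt{\beta_2}<1$ and $\beta_2\ge\gamma$, and fix an integer $k_0\ge1$. Suppose that $\epsilon=0$ or $D_0>0$. There is a constant $C$ such that, for every $T>k_0$ and every sequence of permutations,*
$$\frac{\sum_{k=k_0}^T\eta_kM(y_k)}{\sum_{k=k_0}^T\eta_k}\le C\,\frac{\log T}{\sqrt T}+2\theta\sqrt{3dD_1D_0}.\tag{2}$$
*In particular, under random shuffling,*
$$\min_{k_0\le k\le T}\mathbb E\,M(y_k)\le C\,\frac{\log T}{\sqrt T}+2\theta\sqrt{3dD_1D_0}.\tag{3}$$
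*In the remaining case $D_0=0<\epsilon$, both bounds hold with $\min\{\|\nabla f\|^2,\|\nabla f\|\}$ in place of $M$.*

Taking $k_0$ to be the burn-in index $k_m$ of Zhang et al. (2022) turns (3) into their Theorem 3.1.

**Remark 1: the threshold for $\beta_2$.** For $D_1\ge1/n$, the gap $1-\gamma$ is of order $n^{-3/2}d^{-1/4}D_1^{-1/2}$. In the constant-variance case $D_1=1/n$, this is $n^{-1}d^{-1/4}$.

**Remark 2: the range of $\beta_1$.** The original gap carries a factor $1-\beta_1^n$. Here one threshold serves every $\beta_1<\sqrt{\beta_2}$, and $\beta_1$ affects only $C$.

**Remark 3: the size of the neighborhood.** The last term in (3) is $\mathcal O((1-\beta_2)^2\sqrt{D_0})$ as $\beta_2\to1$. It does not depend on $\epsilon$, and in the case $D_0>0$ the constant $C$ stays bounded as $\epsilon\to0$.

**Corollary 3.2.** *In the setting of Theorem 3.1 with $D_0=\epsilon=0$,*
$$\min_{k_0\le k\le T}\mathbb E\|\nabla f(y_k)\|=\mathcal O\big(\log T/\sqrt T\big).$$

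## 4 Reconciling Our Results with Zhang et al. (2022)

Our statement differs from the original in its threshold and in the case $D_0=0<\epsilon$. The next two propositions, proved in Appendix C, show that neither difference loses anything.

The original threshold is defined in their Lemma G.6. It depends on $n$, $d$, $D_1$, $\beta_1$ and three constants of the trajectory. Whenever it holds and ours does not, the original conclusion is trivially true.

**Proposition 4.1.** *Suppose the condition on $\beta_2$ in Lemma G.6 of Zhang et al. (2022) holds. Then either $\beta_2\ge\gamma$, or $M(y_k)\le\sqrt{D_0/(39D_1)}$ at every epoch.*

The original paper proves its bound for $\epsilon=0$ and asserts it for all $\epsilon\ge0$. Theorem 3.1 confirms that assertion when $D_0>0$. When $D_0=0$, the assertion fails.

**Proposition 4.2.** *For every $n$ there is a problem satisfying Assumptions 2.1 and 2.2 with $D_0=0$ and the following property. For $\beta_1=0$, any $\beta_2\in(0,1)$ and any $\epsilon>0$, there is $c>0$ such that Adam started at $0$ satisfies $\min_{k\le T}\|\nabla f(y_k)\|\ge cT^{-1/3}$ for all $T$.*

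## 5 Proof Ideas for the Convergence Result

Define the coordinatewise root mean square
$$R(x)=\Big(\frac1n\sum_{i=0}^{n-1}\nabla f_i(x)^2\Big)^{1/2}\in\mathbb R^d.$$
We want to compare one epoch of Adam with the step $-\eta_k\nabla f/(R+\epsilon)$. There are two obstacles.

**Issue I: momentum mixes epochs.** The gradients of one epoch add up to about $\nabla f$, but the momenta need not.

**Solution to Issue I.** The gradient $g_t$ enters update $t+j$ with coefficient $(1-\beta_1)\beta_1^j\alpha_{t+j}/\sigma_{t+j}$. Let $a_t$ be the sum of these coefficients over $j\ge0$. Then a sequence $z_t$ close to $x_t$ obeys exactly
$$z_{t+1}=z_t-a_tg_t.$$
The stepsize $a_t$ depends on the future. This is harmless because we fix all the permutations in advance. Since $a_t$ is an *average* of Adam's effective stepsizes, their relative error $\delta$ is not amplified. This is why $\gamma$ does not depend on $\beta_1$.

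**Issue II: the denominator can be tiny.** The triangle inequality shows that $\sqrt{v_t}$ equals $R(x_t)$ up to a relative error $\delta$ and an additive error $\mathcal O(1/\sqrt t)$. But an additive error gives no control of the reciprocal.

**Solution to Issue II.** In the descent lemma, the reciprocal is always multiplied by two gradients. In one coordinate, with full gradient $G$ and sampled gradient $g$,
$$Gg\Big(\frac1{\sqrt v+\epsilon}-\frac1{R+\epsilon}\Big)=\frac{G}{R+\epsilon}\cdot\frac{g}{\sqrt v+\epsilon}\cdot\big(R-\sqrt v\big).$$
Each denominator is now paired with a numerator that it controls. So the additive error is enough, and small coordinates need no separate treatment.

## 6 Conclusions

The convergence of shuffled Adam follows from an exact removal of momentum and one deterministic estimate of $\sqrt{v_t}$. The argument holds for every ordering and separates the roles of $\beta_1$ and $\beta_2$. We have not optimized $C$, and we do not know whether $\gamma$ has the best dependence on $n$, $d$ and $D_1$.

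## Appendix A. Notations and Useful Lemmas

Fix an arbitrary infinite sequence of permutations, and let $q=\beta_1/\sqrt{\beta_2}<1$. Constants in $\mathcal O(\cdot)$ may depend on the problem, the hyperparameters and the initialization. They never depend on the permutations or on the indices $s,t,j,k,T$, and each bound holds for all admissible values of these indices. Inequalities between vectors are coordinatewise.

By Cauchy–Schwarz and the triangle inequality, respectively,
$$|\nabla f(x)|\le\sum_i|\nabla f_i(x)|\le nR(x),\qquad |R(x)-R(x')|\le L\|x-x'\|.\tag{4}$$

**Lemma A.1 (Adam moves slowly).** *We have $|m_t|=\mathcal O(\sqrt{v_t})$ for $t\ge0$. For all $s,t\ge1$, $j\ge0$ and $i$,*
$$\sqrt{1-\beta_2}\,|g_t|\le\sqrt{v_t}\le\beta_2^{-j/2}\sqrt{v_{t+j}},\tag{5}$$
$$\|x_s-x_t\|=\mathcal O\big(|s-t|/\sqrt t\big),\qquad\|\nabla f_i(x_t)\|=\mathcal O(\sqrt t).\tag{6}$$

*Proof.* The recursion for $v_t$ gives (5). Choose $K\ge(1-q)^{-1}(1-\beta_2)^{-1/2}$ with $|m_0|\le K\sqrt{v_0}$. By induction,
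$$|m_t|\le\beta_1K\sqrt{v_{t-1}}+|g_t|\le\big(qK+(1-\beta_2)^{-1/2}\big)\sqrt{v_t}\le K\sqrt{v_t}.$$
Hence $\|x_{t+1}-x_t\|\le K\sqrt d\,\alpha_t=\mathcal O(\sqrt{t+1}-\sqrt t)$. Summing gives the first bound in (6), because $|\sqrt s-\sqrt t|\le|s-t|/\sqrt t$. The second follows by taking $s=1$ and using Assumption 2.1. ∎

**Lemma A.2 ($\sqrt{v_t}$ tracks $R$).** *For all $t\ge1$,*
$$|R(x_t)-\sqrt{v_t}|\le\delta\sqrt{v_t}+\mathcal O(1/\sqrt t).$$

*Proof.* Extend $\tau$ to the epochs $k\le0$ by arbitrary permutations, and put $g_s=\sqrt{v_0}$ for $s\le0$. We compare $v_t$ with its version frozen at $x_t$:
$$v_t=(1-\beta_2)\sum_{j\ge0}\beta_2^jg_{t-j}^2,\qquad \hat v=(1-\beta_2)\sum_{j\ge0}\beta_2^j\,\nabla f_{\tau_{t-j}}(x_t)^2.$$
For every $j\ge0$ we have $|g_{t-j}-\nabla f_{\tau_{t-j}}(x_t)|=\mathcal O(j/\sqrt t)$. For $j<t$ this follows from (6) and Assumption 2.1. For $j\ge t$ both terms are $\mathcal O(\sqrt t)$, and $\sqrt t\le j/\sqrt t$. Since $\sum_j\beta_2^jj^2<\infty$, the triangle inequality in weighted $\ell^2$ gives
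$$|\sqrt{v_t}-\sqrt{\hat v}|=\mathcal O(1/\sqrt t).$$

Collect terms to write $\hat v=\sum_iw_i\nabla f_i(x_t)^2$, where $\sum_iw_i=1$. Given indices $i$ and $i'$, match each use of $i'$ up to time $t$ with the use of $i$ in the preceding epoch. This matching is injective and goes back fewer than $2n$ steps, so $w_i\ge\beta_2^{2n}w_{i'}$. Summing over either index shows that every weight lies in $[\beta_2^{2n}/n,\ \beta_2^{-2n}/n]$. Therefore
$$\beta_2^n\sqrt{\hat v}\le R(x_t)\le\beta_2^{-n}\sqrt{\hat v}.$$
Since $1-\beta_2^n\le\delta$, we get $|R(x_t)-\sqrt{\hat v}|\le\delta\sqrt{\hat v}$. Replacing $\sqrt{\hat v}$ by $\sqrt{v_t}$ costs $\mathcal O(1/\sqrt t)$. ∎

**Lemma A.3 (removing the momentum).** *Define*
$$a_t=(1-\beta_1)\sum_{j\ge0}\beta_1^j\,\frac{\alpha_{t+j}}{\sigma_{t+j}},\qquad z_t=x_t-\frac{\beta_1}{1-\beta_1}\,a_tm_{t-1}.$$
*Then $z_{t+1}=z_t-a_tg_t$, and both $\|z_t-x_t\|$ and $\|z_{t+1}-z_t\|$ are $\mathcal O(1/\sqrt t)$.*

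*Proof.* In each coordinate, the terms of the series vanish until some $\sigma_s$ is positive. From then on $\sigma_{s+j}\ge\beta_2^{j/2}\sigma_s$, so the series converges because $q<1$. It satisfies $a_t=(1-\beta_1)\alpha_t/\sigma_t+\beta_1a_{t+1}$. Hence
$$z_{t+1}=x_t-\Big(\frac{\alpha_t}{\sigma_t}+\frac{\beta_1a_{t+1}}{1-\beta_1}\Big)m_t=x_t-\frac{a_tm_t}{1-\beta_1}=z_t-a_tg_t.$$
By (5), $a_t\sqrt{v_t}\le\sum_jq^j\alpha_{t+j}=\mathcal O(1/\sqrt t)$. Both $|g_t|$ and $|m_{t-1}|$ are $\mathcal O(\sqrt{v_t})$, by Lemma A.1 and $v_{t-1}\le v_t/\beta_2$. This gives the two estimates. ∎

## Appendix B. Proof of Theorem 3.1

We show that each epoch descends by $\eta_k\Psi(y_k)$, up to an error $\mathcal O(1/k)$, where
$$\Psi(x)=\sum_{l=1}^d\frac{\partial_lf(x)^2-n\delta\,|\partial_lf(x)|\,R_l(x)}{R_l(x)+\epsilon}.$$
We then bound $\Psi$ from below and sum over the epochs.

**Lemma B.1 (descent in one epoch).** *For all $k\ge1$,*
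$$f(z_{t_{k+1}})\le f(z_{t_k})-\eta_k\Psi(y_k)+\mathcal O(1/k).$$

*Proof.* Fix a coordinate $l$ and drop it from the notation. Put
$$G=\partial_lf(y_k),\qquad R=R_l(y_k),\qquad h=G/(R+\epsilon).$$
By (4), $|h|\le n$ and $G=h(R+\epsilon)$, even if $R+\epsilon=0$. Let $t\in I_k$ and $s=t+j$ with $j\ge0$. Note that $s\ge t\ge t_k\ge k$. We have
$$\frac{Gg_t}{\sigma_s}=hg_t+h\cdot\frac{g_t}{\sigma_s}\cdot\big(R-\sqrt{v_s}\big).\tag{7}$$
This also holds if $\sigma_s=0$, since then $g_t=0$ by (5).

By (5), $|g_t|/\sigma_s=\mathcal O(\beta_2^{-j/2})$. By Lemma A.2, (4) and (6),
$$|R-\sqrt{v_s}|\le\delta\sqrt{v_s}+\mathcal O\big((j+1)/\sqrt k\big).$$
Since $\sqrt{v_s}\le\sigma_s$, identity (7) gives
$$\frac{Gg_t}{\sigma_s}\ge hg_t-\delta|hg_t|-\mathcal O\big((j+1)\beta_2^{-j/2}/\sqrt k\big).$$

By (1) and $|s-nk|\le j+n$, we have $\alpha_s=\mathcal O(1/\sqrt k)$ and $\alpha_s=\eta_k+\mathcal O((j+1)k^{-3/2})$. By (6), $hg_t=\mathcal O(\sqrt k)$. Multiplying by $\alpha_s$ therefore yields
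$$Gg_t\,\frac{\alpha_s}{\sigma_s}\ge\eta_k\big(hg_t-\delta|hg_t|\big)-\mathcal O\big((j+1)\beta_2^{-j/2}/k\big).$$
Average over $j$ with the weights $(1-\beta_1)\beta_1^j$. Since $\sum_j(j+1)q^j<\infty$,
$$G\,a_tg_t\ge\eta_k\big(hg_t-\delta|hg_t|\big)-\mathcal O(1/k).\tag{8}$$

Each component is used exactly once in epoch $k$, at a point within $\mathcal O(1/\sqrt k)$ of $y_k$. With (4), this gives
$$\sum_{t\in I_k}g_t=G+\mathcal O(1/\sqrt k),\qquad\sum_{t\in I_k}|g_t|\le nR+\mathcal O(1/\sqrt k).$$
Sum (8) over $t\in I_k$ and over all coordinates. By Lemma A.3, the vector $\Delta=z_{t_k}-z_{t_{k+1}}=\sum_{t\in I_k}a_tg_t$ satisfies
$$\langle\nabla f(y_k),\Delta\rangle\ge\eta_k\Psi(y_k)-\mathcal O(1/k).$$
Finally, $\nabla f$ is $nL$-Lipschitz, so the descent lemma gives
$$f(z_{t_{k+1}})\le f(z_{t_k})-\langle\nabla f(y_k),\Delta\rangle+nL\|z_{t_k}-y_k\|\,\|\Delta\|+\tfrac{nL}2\|\Delta\|^2.$$
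The last two terms are $\mathcal O(1/k)$ by Lemma A.3. ∎

Assumption 2.2 and the threshold enter only through the next lemma. For a point $x$, write
$$u=\|\nabla f(x)\|,\qquad r=\sqrt{(D_1u^2+D_0)/n}.$$

**Lemma B.2.** *If $\theta D_1\le\frac12$, then $4(r+\epsilon)\Psi(x)\ge u^2-2\theta D_0$ for every $x$.*

*Proof.* Coordinates with $R_l=0$ have $\partial_lf=0$ and can be omitted. By the AM–GM inequality,
$$2\Psi\ge\sum_l\frac{(\partial_lf)^2-n^2\delta^2R_l^2}{R_l+\epsilon}.$$
Assumption 2.2 says that $\|R\|\le r$. Hence $1\le(r+\epsilon)/(R_l+\epsilon)\le r/R_l$ and $\sum_lR_l\le\sqrt d\,r$. It follows that
$$2(r+\epsilon)\Psi\ge u^2-n^2\delta^2r\sum_lR_l\ge u^2-\theta(D_1u^2+D_0)\ge\tfrac12u^2-\theta D_0.\qquad∎$$

**Proof of Theorem 3.1.** Sum Lemma B.1 over $k_0\le k\le T$ and use $f\ge f^*$. The value $f(z_{t_{k_0}})$ is bounded independently of the permutations, because $\|z_{t_{k_0}}-x_1\|=\mathcal O(\sqrt{k_0})$. Also $\sum_{k=k_0}^T\eta_k\ge(T-k_0+1)\eta_T\ge\eta\sqrt T/(k_0\sqrt n)$. So there is a constant $C_0$, independent of $T$ and the permutations, with
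$$\frac{\sum_{k=k_0}^T\eta_k\Psi(y_k)}{\sum_{k=k_0}^T\eta_k}\le C_0\,\frac{\log T}{\sqrt T}.\tag{9}$$
It remains to bound the stationarity measure pointwise in terms of $\Psi$.

*Case $D_0>0$.* Put $r_0=\sqrt{D_0/n}\le r$ and $\kappa=1+\epsilon/r_0$. Then $\kappa r_0\le r+\epsilon\le\kappa r$, so Lemma B.2 gives
$$4\kappa\Psi\ge u^2/r-2\theta\sqrt{nD_0}.$$
By the definition of $M$, we have $nr^2M^2=D_1u^2M^2+D_0M^2\le3dD_1u^4$. Therefore
$$M\le\sqrt{3dD_1/n}\;\frac{u^2}r\le4\kappa\sqrt{3dD_1/n}\;\Psi+2\theta\sqrt{3dD_1D_0}.$$

*Case $D_0=0$.* If $u=0$, then $\Psi=0$. Otherwise Lemma B.2 gives $4\Psi\ge u^2/(\sqrt{D_1/n}\,u+\epsilon)$. Hence
$$M=u\le4\sqrt{D_1/n}\;\Psi\quad\text{if }\epsilon=0,\qquad\min\{u^2,u\}\le4\big(\sqrt{D_1/n}+\epsilon\big)\Psi\quad\text{if }\epsilon>0.$$

In each case, averaging and applying (9) proves (2). The weights in (2) are deterministic. Taking expectations, and bounding a minimum by a weighted average, proves (3). ∎

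## Appendix C. Proofs of Propositions 4.1 and 4.2

**Proof of Proposition 4.1.** In the notation of Zhang et al. (2022), the condition is
$$\delta_1\Big(4n\sqrt{2\rho_3^2/\beta_2^n}+G_7\Big)\sqrt{D_1}\,\rho_1d\le(10D_1d)^{-1/2}.$$
We need only the following properties of their constants:

- $\delta_1\ge\beta_2^{-n/2}-1$, and the error coefficient $G_7$ is nonnegative.
- $\rho_1\ge1$, since it bounds a ratio of an $\ell^1$ norm to an $\ell^2$ norm.
- $|\nabla f(y_k)|\le\rho_3R(y_k)$ at every epoch.

Since $\delta_1\beta_2^{-n/2}\ge\delta/2$, squaring the condition gives $80\,\delta^2\rho_3^2n^2D_1^2d^3\le1$. In particular,
$$(\theta D_1)(\rho_3^2D_1)\le1/80.$$
If $\beta_2<\gamma$, then $\theta D_1>\frac12$, and so $\rho_3^2D_1<1/40$. At $x=y_k$, Assumption 2.2 then gives
$$u^2\le\rho_3^2(D_1u^2+D_0)\le(u^2+D_0/D_1)/40.$$
Thus $M\le u\le\sqrt{D_0/(39D_1)}$. ∎

**Proof of Proposition 4.2.** Take $d=1$, $f(x)=-\arctan x$ and $f_i=f/n$. The assumptions hold with $L=1$, $f^*=-\pi/2$, $D_1=1/n$ and $D_0=0$. With $\beta_1=0$ and $x_1=0$,
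$$0<x_{t+1}-x_t\le\frac{\alpha_t}{\epsilon(1+x_t^2)}.$$
The steps are bounded, so $x_{t+1}^2=\mathcal O(1+x_t^2)$. Hence
$$x_{t+1}^3-x_t^3\le3x_{t+1}^2(x_{t+1}-x_t)=\mathcal O(1/\sqrt t).$$
Summing gives $x_t=\mathcal O(t^{1/6})$. Therefore $|f'(y_k)|=1/(1+y_k^2)\ge cT^{-1/3}$ for all $k\le T$. ∎
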